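\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\UFM}{\operatorname{UFM}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\hD}{\widehat D}
\newcommand{\htau}{\widehat\tau}

\begin{document}

\title{\bf Minimax Individualized Treatment Rules under Demographic Parity with Continuous Sensitive Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
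Individualized treatment rules (ITRs) are often required to be fair with respect to attributes, such as age and income, that are continuous and multidimensional. The risk bound of Cui et al.\ (2025) allows such attributes, but it replaces demographic parity by a covariance proxy and contains a surrogate term that need not vanish. We impose parity itself: the treatment rates at any two values of the attribute may differ by at most $c$. We construct a rule that meets this constraint in finite samples, and we determine the minimax regret against the best fair rule, up to constants, under smoothness and margin conditions. Suppose that the covariate law is $\gamma$-smooth in a $K$-dimensional attribute. If parity is required on average over the training data, our rate is sharp for every $c\in[0,1/2]$, and it tends to zero exactly when $cn^{\gamma/K}\to\infty$. If parity is required of the fitted rule with high probability, the critical tolerance is $(\log n/n)^{\gamma/(2\gamma+K)}$. The main tool is a random walk that calibrates a conditional quantile with no bias from sampling noise.
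\end{abstract}

\section{Introduction}

Medical treatments, training places and welfare benefits are increasingly assigned by rules learned from data. A rule that only maximizes the mean reward may treat some demographic groups much less often than others. Demographic parity prevents this by making the decision independent of a sensitive attribute $S$. When $S$ is continuous, parity consists of infinitely many constraints, and no training subject shares the attribute of the person being treated.

Cui et al.\ \cite{cui} approach this problem by adding $K$ proxy constraints on the decision function to outcome weighted learning \cite{zhao}. Their main result, Theorem 4.3, states under a geometric noise condition that, with high probability,
\begin{equation}\label{eq:source}
\cR(\widehat f_n)-\cR^*\le C\epsilon+\inf_{f\in\mathcal F_c}\{\cR_\phi(f)-\cR_\phi^*\}.
\end{equation}
Here $\cR_\phi$ is the hinge risk, $\mathcal F_c$ is the class satisfying the proxy, and $\epsilon$ approaches $n^{-1/2}$ in the most favorable case. The bound does not control treatment rates or compare the estimator with the best fair rule. The authors leave open the construction of an optimal rule that is independent of $S$ without proxies.

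Sharp results are known for categorical attributes. Optimal fair classifiers use group-specific thresholds \cite{corbett,menon}. Zeng, Cheng and Dobriban \cite{zeng} obtain minimax rates for two groups, and Hou and Zhang \cite{hou} obtain rates that are optimal up to logarithms together with finite-sample fairness. Chzhen and Schreuder \cite{chzhen} use within-group ranks to achieve exact parity on average over the data. These methods need many observations in each group. Further work on fair treatment rules includes \cite{frauen,bian,chen,cui2}, and fairness measures and algorithms for continuous attributes appear in \cite{mary,jiang,kong}. To our knowledge, the minimax regret under parity with a continuous attribute has not been determined, either for treatment rules or for classification.

Our calibration step is related to conformal prediction, where exact conditional coverage is impossible without assumptions \cite{vovk,lei}. Recent bounds for localized conformal methods contain both a smoothing bias and a sampling term \cite{min,conrad}. The sharp rate here requires a bound on the mean treatment rate that has no sampling term, at every order of smoothness.

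This paper makes three contributions.
\begin{itemize}
\item[(i)] We replace \eqref{eq:source} by a risk bound for a rule whose treatment rates are controlled at every value of $S$. The surrogate term becomes the exact price of fairness, and the remainder can be smaller than $n^{-1/2}$.
\item[(ii)] We prove matching lower bounds, including the dependence on the tolerance. At tolerance zero they answer the question of \cite{cui} negatively for continuous attributes: no uniformly consistent procedure is exactly independent of $S$.
\item[(iii)] We give a calibration method whose fairness guarantee holds for any fitted score and any reward distribution.
\end{itemize}
Our assumptions differ from those behind \eqref{eq:source}. Proposition \ref{prop:noise} shows that a change is unavoidable: once parity is enforced, geometric noise alone gives no such bound.

\section{Preliminaries}

\subsection{Individualized treatment rules}

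We observe $3n$ independent copies of $(X,S,A,R)$, with covariates $X\in[0,1]^p$, sensitive attributes $S\in[0,1]^K$ and reward $R\in[0,1]$, where $p,K\ge1$. The treatment $A\in\{-1,1\}$ is independent of $(X,S)$, and $\pi=P(A=1)\in(0,1)$ is known. Let
\[
\tau(x,s)=E(R\mid x,s,A=1)-E(R\mid x,s,A=-1).
\]
A rule $D(x,s)\in[0,1]$ gives the probability of assigning treatment $1$. Its outcome weighted risk, as used in \cite{zhao,cui}, equals
\[
\cR(D)=E(R\mid A=1)-E\{\tau(X,S)D(X,S)\},
\]
and $\cR^*=\inf_D\cR(D)$. We write $P_s$ for probability or expectation over a new individual with $S=s$, and $y^\pm=\max(\pm y,0)$.

\subsection{A motivating example}

The linear proxy of \cite{cui} is $\operatorname{Cov}(S_j,f)$, $j\le K$. If $S_j$ has a continuous distribution function $F_j$, their nonlinear proxy reduces by Fubini's theorem to $-\operatorname{Cov}(F_j(S_j),f)$. Let $S$ be uniform on $[0,1]$ and take $f=\sgn(|S-1/2|-1/4)$. Both proxies vanish by symmetry. Yet this rule treats everyone in the outer quartiles of $S$ and nobody else. We therefore constrain the treatment rates directly.

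\subsection{Demographic parity individualized treatment rules}

Let $m_D(s)=P_sD(X,s)$. The unfairness measure used in the experiments of \cite{cui} is
\[
\UFM(D)=\operatorname{ess\,sup}m_D(S)-\operatorname{ess\,inf}m_D(S).
\]
It is zero exactly when the decision is independent of $S$. For $c\in[0,1/2]$ put
\[
\cR_c^*=\inf\{\cR(D):\UFM(D)\le c\},\qquad \Reg(D)=\cR(D)-\cR_c^*.
\]
We call $\cR_c^*-\cR^*$ the price of fairness. Fix $\gamma>0$ and $L\ge1$, and let $\ell=\lceil\gamma\rceil-1$.

\begin{itemize}
\item[(C1)] The density of $S$ takes values in $[1/L,L]$. The law of $X$ given $S=s$ has a density $f_s$ with respect to a probability measure $\nu$. For each $s$ there are functions $f_{s,j}$ with $\|f_{s,j}\|_{L^1(\nu)}\le L$ such that, for all $t\in[0,1]^K$,
\[
\Big\|f_t-f_s-\sum_{1\le|j|\le\ell}(t-s)^jf_{s,j}\Big\|_{L^1(\nu)}\le L|t-s|^\gamma .
\]
\end{itemize}

\begin{definition}
A possibly randomized estimator $\hD$ is \emph{$c$-fair on average} if $\UFM(E\hD)\le c$ under every law satisfying (C1). It is \emph{$c$-fair with high probability} if $P\{\UFM(\hD)>c\}\le1/n$ under every such law.
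\end{definition}

The first notion concerns a new individual's overall chance of treatment. The second concerns the particular rule that is deployed.

Let $q_s(u)$, $0<u<1$, be the upper $u$-quantile of $\tau(X,s)$ under $P_s$, so that $q_s$ is nonincreasing. Among rules with all rates in the band $[a,a+c]$, the largest value of $E(\tau D)$ is
\begin{equation}\label{eq:W}
W(a)=E\Big\{\int_0^{a+c}q_S(u)^+\,du-\int_0^aq_S(u)^-\,du\Big\},\qquad 0\le a\le1-c.
\end{equation}
It is attained by projecting $P_s(\tau>0)$ onto the band and treating that fraction of group $s$ in decreasing order of $\tau$. Fix $\eps\in(0,1/4]$ and let $\cI=[\eps,1-\eps-c]$. The risk bound uses two further conditions, with $\alpha\ge0$ and $\kappa\in(0,1]$.

\begin{itemize}
\item[(C2)] The maximum of $W$ over $[0,1-c]$ is attained at some $a^*\in\cI$. With
\[
\lambda(s)=q_s(a^*+c)^+-q_s(a^*)^-,\qquad g(x,s)=\tau(x,s)-\lambda(s),
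\]
the margin condition $P\{|g(X,S)|\le t\}\le Lt^\alpha$ holds for all $t>0$.
\item[(C3)] For almost every $s$, we have $|q_s(u)-q_s(v)|\le L|u-v|^\kappa$ whenever $u\in[\eps,1-\eps]$ and $v\in(0,1)$.
\end{itemize}

\section{Methodology}

Split the data into three folds of size $n$. The first produces any estimate $\htau$ of $\tau$ with values in $[-1,1]$. Partition $[0,1]^K$ into cells of side $1/\lceil n^{\gamma\vee1}\rceil$. We take $\htau(x,\cdot)$ to be constant on each cell, averaging over the cell if necessary. The second fold selects the band, and the third calibrates the rule.

Each individual receives an independent uniform variable $\xi$. In group $s$, pairs $(x,\xi)$ are ordered by decreasing $\htau(x,s)$, with ties broken by $\xi$.

\subsection{Calibration by a random walk}\label{sec:walk}

Fix a fold, a cell center $s$ and an integer $k\ge12$. Put $\eta=8/k$ and $M_0=4K\ell^2+1$. For $\rho=1/2,1/4,\ldots$, let $\cC_\rho\subset[0,1]^K$ be nested cubes of side $\rho$ with a vertex at $s$. Divide each into $M_0^K$ equal subcubes.

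Sort the subjects of the fold by the order of group $s$. Thus subject $i$ is scored by $\htau(X_i,s)$, whatever the value of $S_i$. Start an integer-valued walk at $0$ and remove the subjects one at a time, in this order, as follows.
\begin{enumerate}
\item Before each removal, find the smallest $\rho$ such that every subcube of $\cC_\rho$ contains the attributes of at least $k$ remaining subjects. In each subcube select the $k$ of these with the smallest original indices.
\item Give the selected subjects the weights $w_i$ of least Euclidean norm such that
\begin{equation}\label{eq:repro}
\sum_iw_i\Pi(S_i)=\Pi(s)\quad\text{for all polynomials $\Pi$ of degree at most $\ell$.}
\end{equation}
All other weights are zero. If no $\rho$ qualifies, all weights are zero.
\item Remove the next subject, say $i$. The walk moves up by one with probability $w_i^+/(e^\eta-1)$ and down by one with probability $w_i^-/(1-e^{-\eta})$. Otherwise it stays.
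\end{enumerate}
We show below that $|w_i|\le4/k$, so these probabilities are at most one.

For $u\in[\eps,1-\eps]$, round $-\eta^{-1}\log(1-u)$ at random to an adjacent integer $N_u$ such that $Ee^{-\eta N_u}=1-u$. Use one uniform variable for all $u$, so that $N_u$ is nondecreasing. Consider the subject at whose removal the walk first reaches $N_u$. Let $\widehat q_s(u)$ be that subject's score, and let $B_s(u)$ be the set of pairs $(x,\xi)$ that precede that subject. If $N_u$ is never reached, let $\widehat q_s(u)=-1$ and let $B_s(u)$ be the whole space. The sets $B_s(u)$ increase with $u$. We use the same outputs throughout the cell of $s$.

The construction borrows from local Kaplan--Meier estimation \cite{beran} and counting process martingales \cite{aalen}. Its additional feature is that the walk cannot jump over a level. Optional stopping therefore identifies the mean of $P_s\{B_s(u)\}$ with no overshoot error.

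\subsection{Estimation of the band}

Define
\[
b_n=n^{-\frac{(1+\kappa)\gamma}{2\gamma+(1+\kappa)K}},\qquad
\bar b_n=\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+K}},\qquad
\bar k=\lceil n\bar b_n^{K/\gamma}\rceil .
\]
Run the walk on the second fold with $k=\bar k$. Averaging over that fold, set
\[
\widehat\Lambda(a)=\frac1n\sum_i\{\widehat q_{S_i}(a+c)^+-\widehat q_{S_i}(a)^-\},\qquad
\widehat a=\sup\{a\in\cI:\widehat\Lambda(a)>0\},
\]
with $\widehat a=\eps$ if the set is empty.

\subsection{Estimation of the treatment rule}

Choose $k$ and a safety margin $b\le c/2$, and run the walk on the third fold. Treat a new individual if
\[
(x,\xi)\in B_s(\widehat a+b),\qquad\text{or}\qquad (x,\xi)\in B_s(\widehat a+c-b)\ \text{ and }\ \htau(x,s)>0.
\]
Let $\hD(x,s)$ be the probability of this event over $\xi$.

Let $k_0$ and $C_0\ge1$ be the constants of Theorem \ref{thm:cal}. Choose a constant $C_1$ such that the bound in part (iii) of that theorem is less than $C_1\bar b_n$ when $k=\bar k$. We use two tunings.
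\begin{itemize}
\item[(A)] Take $b=\min(c/2,b_n)$ and $k=\lfloor n(b/C_0)^{K/\gamma}\rfloor$. If $k<k_0$, use a constant rule instead.
\item[(B)] Take $b=C_1\bar b_n$ and $k=\bar k$. If $c<2b$, use a constant rule instead.
\end{itemize}

\section{Theoretical results}

Throughout, $n$ exceeds a constant. Constants may depend on the fixed parameters $p,K,\pi,\alpha,\beta,\gamma,\kappa,L,\eps$, but never on $n$, $c$ or the distribution. We begin with the accuracy of the walk.

\begin{theorem}[Calibration]\label{thm:cal}
Under (C1) there are constants $k_0,C_0$ with the following property. Fix any score and any $k_0\le k\le n$, and put $h=(k/n)^{1/K}$ and $U_s(u)=P_s\{B_s(u)\}$. Then, for $s\in[0,1]^K$ and $u\in[\eps,1-\eps]$,
\begin{itemize}
\item[(i)] $|EU_s(u)-u|\le C_0h^\gamma$;
\item[(ii)] $E\{U_s(u)-u\}^2\le C_0(h^{2\gamma}+1/k)$;
\item[(iii)] $\sup_{s,u}|U_s(u)-u|\le C_0\{h^\gamma+\sqrt{(\log n)/k}\}$ with probability at least $1-1/n$.
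\end{itemize}
\end{theorem}

Part (i) contains no term of order $k^{-1/2}$ or $1/k$. With $k=k_0$ the bias is $O(n^{-\gamma/K})$, for every $\gamma>0$.

\begin{theorem}[Fairness]\label{thm:fair}
The estimator $\hD$ is $c$-fair on average under tuning (A), and $c$-fair with high probability under tuning (B).
\end{theorem}

The score enters the risk only through the quantity
\[
\cE_n=E\big(|\htau(X,S)-\tau(X,S)|-|g(X,S)|/4\big)^+,
\]
which ignores errors that are small relative to the distance from the optimal threshold. Put
\[
\psi_n(c)=b_n+\min\big\{1,(nc^{K/\gamma})^{-(1+\kappa)/2}\big\},
\]
where the minimum equals $1$ at $c=0$.

\begin{theorem}[Risk Bound]\label{thm:risk}
Under (C1)--(C3), tuning (A) gives
\[
E\cR(\hD)-\cR^*\le(\cR_c^*-\cR^*)+C\Big\{\cE_n+\Big(\frac{\log n}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}+\psi_n(c)\Big\}.
\]
If $c\ge2C_1\bar b_n$, tuning (B) gives the same bound with $\bar b_n$ in place of $\psi_n(c)$.
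\end{theorem}

No estimator that is fair on average can improve the first term, since $E\cR(\hD)=\cR(E\hD)\ge\cR_c^*$. To show that the remainder is also optimal, we use the standard model of nonparametric classification \cite{at}. Let $\mathcal P_c$ consist of the laws that satisfy (C1) and (C2), for which $X$ given $S=s$ has a Lebesgue density with values in $[1/L,L]$, and for which $\tau$ extends to a function on $\mathbb R^{p+K}$ with $\beta$-H\"older norm at most $L$. In this class (C3) holds automatically with $\kappa=\beta\wedge1$ and a larger constant.

\begin{theorem}[Minimax Rates]\label{thm:minimax}
Let $\beta,\gamma>0$ and $\kappa=\beta\wedge1$. Suppose that $\alpha\kappa\le1$ and $\alpha\beta<p+K$, and that $L$ is sufficiently large in terms of $p,K,\alpha,\beta,\gamma$. Put $\delta_n=n^{-\beta/(2\beta+p+K)}$.
\begin{itemize}
\item[(i)] Over estimators that are $c$-fair on average, uniformly in $c\in[0,1/2]$,
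\[
\inf_{\hD}\sup_{P\in\mathcal P_c}E\Reg(\hD)\asymp
\delta_n^{1+\alpha}+n^{-\frac{(1+\kappa)\gamma}{2\gamma+(1+\kappa)K}}+\min\big\{1,(nc^{K/\gamma})^{-\frac{1+\kappa}{2}}\big\}.
\]
\item[(ii)] Over estimators that are $c$-fair with high probability, for some constant $C$,
\[
\inf_{\hD}\sup_{P\in\mathcal P_c}E\Reg(\hD)\asymp
\begin{cases}\delta_n^{1+\alpha}+\bar b_n,& C\bar b_n\le c\le1/2,\\ 1,&0\le c\le\bar b_n/C.\end{cases}
\]
\end{itemize}
Tunings (A) and (B), with a local polynomial score, attain these rates.
\end{theorem}

For example, let $K=1$, $\gamma=2$ and $\beta\ge1$. Parity with high probability needs a tolerance of order $(\log n/n)^{2/5}$ and adds that amount to the regret. Parity on average adds only $n^{-2/3}$ when $c\ge n^{-2/3}$, and it permits consistency whenever $c\gg n^{-2}$. In general, the rate in (i) is $o(n^{-1/2})$ if $\alpha=1$, $\beta>(p+K)/2$, $\gamma>K$ and $c\ge b_n$. At $c=0$ the minimax regret stays bounded away from zero, however large $\gamma$ is.

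Finally, we return to the hypothesis of \eqref{eq:source}. Let $\Delta$ be the distance from $(X,S)$ to the boundary of the unconstrained optimal rule. Geometric noise with exponent $q$ \cite{ss,zhao} means that $E(|\tau|e^{-\Delta^2/t})\le C_qt^{q(p+K)/2}$ for all $t>0$.

\begin{proposition}[Insufficiency of Geometric Noise]\label{prop:noise}
There are constants $\iota>0$ and $C_q$, $q>0$, with the following property. For every $n$, every $\delta\in(0,1)$ and every estimator that is $3/4$-fair on average, some law with uniform $(X,S)$ has geometric noise with every exponent $q$ and satisfies
\[
\cR_0^*-\cR^*\le\delta,\qquad E\cR(\hD)-\cR^*\ge\iota .
\]
\end{proposition}

This covers both notions of fairness, because an estimator that is $c$-fair with high probability is $(c+1/n)$-fair on average.

\section{Concluding remarks}

We have shown that demographic parity with respect to several continuous attributes can be enforced without proxies, and we have found its statistical cost. The two notions of fairness have polynomially different costs and critical tolerances.

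The method uses $S$ at decision time. Its guarantee requires known values of $\gamma$ and $L$, and its risk bound requires the optimal band to stay away from $0$ and $1$. We have not optimized the constants or studied the method numerically. Bands that touch the endpoints, and the range $\alpha\beta\ge p+K$, are natural subjects for further work.

\section*{Supplementary material}

This section contains all proofs. The letters $C$ and $\iota$ denote large and small positive constants that may change from line to line.

\subsection*{A. Proof of Theorem \ref{thm:cal}}

By (C1), $\|f_t-f_s\|_1\le C|t-s|^{\gamma\wedge1}$. Moving from a point to the center of its cell therefore changes $U_s(u)$ by at most $Cn^{-\gamma}\le Ch^\gamma$. So let $s$ be a cell center. We may assume that $h$ is below a small constant, since otherwise the claims hold by enlarging $C_0$. We condition on $N_u$ and note that $e^{\eta N_u}\le2/\eps$.

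\paragraph{Step 1: the weights.}
Let $\Pi$ have degree at most $\ell$, and let $\|\Pi\|$ be its supremum norm on $\cC_\rho$. Markov's inequality for polynomials gives $\|\partial_j\Pi\|\le2\ell^2\|\Pi\|/\rho$. Hence $|\Pi|\ge\|\Pi\|/2$ on a subcube where $|\Pi|$ attains its maximum. Summing over the selected subjects gives $\sum_i\Pi(S_i)^2\ge k\|\Pi\|^2/4$.

Thus \eqref{eq:repro} is solvable, and its solution of least norm is $w_i=\Pi_0(S_i)$ for a polynomial $\Pi_0$ of degree at most $\ell$. Taking $\Pi=\Pi_0$ in \eqref{eq:repro} gives $k\|\Pi_0\|^2/4\le\Pi_0(s)\le\|\Pi_0\|$. Therefore
\begin{equation}\label{eq:w}
|w_i|\le4/k,\qquad \sum_i|w_i|\le4M_0^K .
\end{equation}

\paragraph{Step 2: martingales.}
Let $T(x,\xi)$ be the $\nu\otimes\Leb$ measure of the pairs preceding $(x,\xi)$. Then $T$ is uniform under $\nu\otimes\Leb$, and the variables $T_i=T(X_i,\xi_i)$ almost surely reproduce the order of removal. Passing from a density of $X$ to the density of $T$ is a linear contraction in $L^1$. So the density of $T$ given $S=t$, again written $f_t$, has the expansion in (C1). Put
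\[
\bar F_t(v)=\int_v^1f_t,\qquad z_t(v)=f_t(v)/\bar F_t(v).
\]

Regard $T_i$ as the time at which subject $i$ is removed, and let $N(v)$ be the position of the walk at time $v$. Let $\sigma$ be its hitting time of $N_u$, with $\sigma=1$ if there is none. Then $U_s(u)=1-\bar F_s(\sigma)$.

Use the filtration generated by all the $S_i$ and by the removals and moves up to time $v$. Subject $i$ is removed with intensity $\mathbf 1(T_i\ge v)z_{S_i}(v)$. The weights $w_i(v)$ are computed from $\{i:T_i\ge v\}$, so they are predictable. Define $Y(v)=\eta N(v)+\log\bar F_s(v)$ and
\[
\Psi_r(v)=\int_0^v\Big[\sum_iz_{S_i}\Big\{w_i^+\frac{e^{r\eta}-1}{e^\eta-1}+w_i^-\frac{e^{-r\eta}-1}{1-e^{-\eta}}\Big\}-rz_s\Big].
\]
Compensating the jumps of $N$ shows that, while $\bar F_s>0$, both
\begin{equation}\label{eq:mart}
e^{rY(v)}-\int_0^ve^{rY}\,d\Psi_r\qquad\text{and}\qquad e^{rY(v)-\Psi_r(v)}
\end{equation}
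are local martingales starting at $1$. The second is nonnegative, so
\begin{equation}\label{eq:ville}
P\big[\sup_v\{rY(v)-\Psi_r(v)\}\ge y\big]\le e^{-y}.
\end{equation}
Let
\[
I_1(v)=\int_0^v\Big|\sum_iw_iz_{S_i}-z_s\Big|,\qquad I_2(v)=\int_0^v\sum_i|w_i|z_{S_i}.
\]
For $r=1$ the expression in braces in $\Psi_r$ equals $w_i$. For $|r|\le k$ it equals $rw_i+O\{(1+r^2)|w_i|/k\}$ by Taylor's formula. Hence
\begin{equation}\label{eq:psi}
|d\Psi_1|=dI_1,\qquad \Psi_r\le|r|I_1+C(1+r^2)I_2/k\quad(|r|\le k).
\end{equation}

\paragraph{Step 3: bounds on the drift.}
For $j\ge1$ choose $v_j$ with $\bar F_s(v_j)=2^{-j}$. Let $\rho_j$ be the smallest power of two with $\rho_j^K\ge16LM_0^K4^jh^K$. For a large constant $\vartheta$, let $J$ be the largest integer with $2^{\vartheta J}h^{\gamma\wedge1}\le1/10$. Then $J\asymp\log(1/h)$. If $\vartheta$ is large enough, then for $1\le j\le J$ we have $\rho_j\le1/2$, and $\bar F_t(v_j)\ge2^{-j-1}$ for all $t\in\cC_{\rho_j}$.

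Let $\Omega_j$ be the event that every subcube of $\cC_{\rho_j}$ contains at least $k$ subjects with $T_i>v_j$, and that $\cC_{\rho_j}$ contains at most $C4^jk$ subjects in total. Each count of the first kind has mean at least $8\cdot2^jk$. The total has mean $O(4^jk)$. For a suitable $C$, Chernoff's bounds give
\[
P(\Omega_j^c)\le C\exp(-2^jk).
\]
On $\Omega_j$, up to time $v_j$, identity \eqref{eq:repro} holds and all selected subjects lie in $\cC_{\rho_j}$.

For $t\in\cC_{\rho_j}$ and $v\le v_j$, write
\[
\frac1{\bar F_t}=\sum_{i=0}^{\ell}\frac{(\bar F_s-\bar F_t)^i}{\bar F_s^{\,i+1}}+\frac{(\bar F_s-\bar F_t)^{\ell+1}}{\bar F_s^{\,\ell+1}\bar F_t}.
\]
Multiply by $f_t$. Insert the expansion of $f_t$ in $L^1$ and the integrated expansion of $\bar F_t$, which holds uniformly in $v$. Keep the terms of degree at most $\ell$ in $t-s$. Since $(\ell+1)(\gamma\wedge1)\ge\gamma$, this gives polynomials $\Pi_v(t)$ with $\Pi_v(s)=z_s(v)$ and
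\[
\int_0^{v_j}|z_t(v)-\Pi_v(t)|\,dv\le C2^{(\ell+2)j}\rho_j^\gamma .
\]
Likewise, $\int_0^{v_j}|z_t-z_s|\le C4^j\rho_j^{\gamma\wedge1}$.

By \eqref{eq:repro}, $\sum_iw_iz_{S_i}-z_s=\sum_iw_i\{z_{S_i}-\Pi_v(S_i)\}$. Use \eqref{eq:w} and sum the integral bounds over the at most $C4^jk$ subjects in $\cC_{\rho_j}$. For $\vartheta$ large enough we obtain, on $\Omega_j$,
\begin{equation}\label{eq:drift}
I_1(v_j)\le2^{\vartheta j}h^\gamma\le\frac1{10},\qquad
I_2(v_j)\le4M_0^Kj\log2+2^{\vartheta j}h^{\gamma\wedge1}\le Cj .
\end{equation}

\paragraph{Step 4: the hitting time.}
Let $j_0$ be the least integer with $2^{j_0}\ge(2/\eps)^2$. Since $h$ is small, $J\ge j_0$. For $j_0\le j\le J$ put $\Omega_j'=\Omega_j\cap\{\sigma\le v_j\}$. If $\sigma>v_j$, then
\[
Y(v_j)\le\log(2/\eps)-j\log2\le-j/3 .
\]
Take $r$ to be a small negative multiple of $k$. For $k\ge k_0$, \eqref{eq:psi} and \eqref{eq:drift} give $rY(v_j)-\Psi_r(v_j)\ge\iota jk$ on $\Omega_j\setminus\Omega_j'$. By \eqref{eq:ville},
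\begin{equation}\label{eq:tail}
1-P(\Omega_j')\le Ce^{-\iota jk}.
\end{equation}

\paragraph{Step 5: the bias.}
Let $\zeta=\sigma\wedge v_J\wedge\inf\{v:I_1(v)\ge1\}$. Up to time $\zeta$ we have $e^Y\le2/\eps$. So the first process in \eqref{eq:mart}, with $r=1$ and stopped at $\zeta$, is a bounded martingale. This gives
\[
|Ee^{Y(\zeta)}-1|\le(2/\eps)EI_1(\zeta).
\]
Split according to the first $j\ge j_0$ for which $\Omega_j'$ occurs. By \eqref{eq:drift} and \eqref{eq:tail},
\[
EI_1(\zeta)\le2^{\vartheta j_0}h^\gamma+Ch^\gamma\sum_{j>j_0}2^{\vartheta j}e^{-\iota(j-1)k}+Ce^{-\iota Jk}\le Ch^\gamma
\]
when $k_0$ is large enough. Also $\zeta=\sigma$ on $\Omega_J'$, whose complement has probability at most $Ch^\gamma$. On $\Omega_J'$ we therefore have $e^{Y(\zeta)}=e^{\eta N_u}\bar F_s(\sigma)$. It follows that
\[
|E\bar F_s(\sigma)-e^{-\eta N_u}|\le Ch^\gamma .
\]
Averaging over $N_u$ proves (i).

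\paragraph{Step 6: concentration.}
On $\Omega_{j_0}'$ we have $|U_s(u)-u|\le|Y(\sigma)|+\eta$. For $0<y\le1$, apply \eqref{eq:ville}--\eqref{eq:tail} with $j=j_0$ and with $\pm r$ a small multiple of $ky$. This gives
\[
P\{|U_s(u)-u|>Ch^\gamma+\eta+y\}\le Ce^{-\iota ky^2},
\]
and the bound is trivial for $y>1$. Integrating proves (ii). For (iii), take a union bound over the polynomially many cells and over a grid of levels $u$ with mesh at most $1/n$. Monotonicity in $u$ covers the remaining levels. \qed

\subsection*{B. Proof of Theorem \ref{thm:fair}}

Constant rules are fair. In the other cases, condition on the first two folds. Since the sets $B_s(u)$ are nested,
\[
U_s(\widehat a+b)\le m_{\hD}(s)\le U_s(\widehat a+c-b).
\]
Under (A) we have $C_0h^\gamma\le b$. By Theorem \ref{thm:cal}(i), the conditional mean of $m_{\hD}(s)$ lies in $[\widehat a,\widehat a+c]$. Hence $Em_{\hD}(s)\in[E\widehat a,E\widehat a+c]$ for every $s$. Under (B), Theorem \ref{thm:cal}(iii) places all the $m_{\hD}(s)$ in $[\widehat a,\widehat a+c]$ with probability at least $1-1/n$. \qed

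\subsection*{C. Proof of Theorem \ref{thm:risk}}

If (A) returns a constant rule, then $\psi_n(c)\ge\iota$ and the bound is trivial. We exclude this case. The \emph{top-$m$ rule} for a function treats the fraction $m$ of a group with the largest values of that function, with ties broken by $\xi$.

\paragraph{Step 1: a regret identity.}
The point $a^*$ is an interior maximizer of $W$. By (C3), $W$ is differentiable there, so $E\lambda(S)=W'(a^*)=0$. Let $m^*(s)$ be the projection of $P_s(\tau>0)$ onto $[a^*,a^*+c]$. Let $D^*$ be the top-$m^*(s)$ rule for $\tau$, which attains $\cR_c^*$.

Considering whether $P_s(\tau>0)$ lies below, in or above the band, and using continuity of $q_s$, we find that $\lambda(s)=q_s(m^*(s))$. Moreover, $m^*=a^*+c$ where $\lambda>0$, and $m^*=a^*$ where $\lambda<0$. In particular $D^*=1$ on $\{g>0\}$ and $D^*=0$ on $\{g<0\}$. Put $\Delta_s(D)=P_s(|g||D-D^*|)$. Since $E\lambda(S)=0$, every rule $D$ and every real $a$ satisfy
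\begin{equation}\label{eq:id}
\Reg(D)=E\Delta_S(D)+E\{\lambda^+(a+c-m_D)+\lambda^-(m_D-a)\}.
\end{equation}
If $\UFM(D)\le c$, the second term is nonnegative. Then $E|D-D^*|\le Lt^\alpha+\Reg(D)/t$ for all $t>0$, and so
\begin{equation}\label{eq:margin}
E|D-D^*|\le C\Reg(D)^{\alpha/(1+\alpha)}.
\end{equation}

Condition on the first fold. Write $e=\htau-\tau$, $\cE(s)=P_s(|e|-|g|/4)^+$ and $\cE=E\cE(S)$. The mean of $\cE$ over the first fold is $\cE_n$.

\paragraph{Step 2: the estimated band.}
Let $\widetilde q_s$ be the upper quantile function of $\htau(X,s)$ under $P_s$, and let $m_0(s)=P_s(\htau>0)$. Let $\widetilde D_a$ be the top rule for $\htau$ whose rate is the projection of $m_0(s)$ onto $[a,a+c]$. Averaging over the second fold, put $\widetilde W(a)=n^{-1}\sum_iP_{S_i}(\htau\widetilde D_a)$. As in \eqref{eq:W}, this function is concave, with supergradient
\[
\widetilde\Lambda(a)=\frac1n\sum_i\{\widetilde q_{S_i}(a+c)^+-\widetilde q_{S_i}(a)^-\}.
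\]

Put $t_n=C_1\bar b_n$. On the event of Theorem \ref{thm:cal}(iii) for the second fold,
\[
\widetilde q_s(u+t_n)\le\widehat q_s(u)\le\widetilde q_s(u-t_n),\qquad\text{so}\qquad
\widetilde\Lambda(a+t_n)\le\widehat\Lambda(a)\le\widetilde\Lambda(a-t_n).
\]
Within $\cI$, the function $\widetilde\Lambda$ is positive to the left of the maximizers of $\widetilde W$ over $\cI$, and negative to their right. Hence some such maximizer $\widetilde a$ satisfies $|\widehat a-\widetilde a|\le t_n$.

Let $\phi_a(s)=P_s\{\htau(\widetilde D_a-D^*)\}$. Since $\widetilde W(\widetilde a)\ge\widetilde W(a^*)$, we have $\sum_i\phi_{\widetilde a}(S_i)\ge0$. Also $|\phi_a|\le1$ and $E\phi_a(S)^2\le E|\widetilde D_a-D^*|$. Both $\phi_a$ and the last expectation are $1$-Lipschitz in $a$. Bernstein's inequality on a grid of mesh $1/n$ therefore gives, with probability at least $1-1/n$,
\[
-E\phi_{\widetilde a}(S)\le C\Big(E|\widetilde D-D^*|\,\frac{\log n}n\Big)^{1/2}+C\frac{\log n}n,\qquad \widetilde D=\widetilde D_{\widetilde a}.
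\]
Here the expectations are over a new individual. By \eqref{eq:id},
\[
\Reg(\widetilde D)=E\{e(\widetilde D-D^*)\}-E\phi_{\widetilde a}(S)\le\cE+\tfrac14\Reg(\widetilde D)-E\phi_{\widetilde a}(S).
\]
Combining these bounds with \eqref{eq:margin} and Young's inequality gives
\begin{equation}\label{eq:tilde}
\Reg(\widetilde D)\le C\cE+C(\log n/n)^{(1+\alpha)/(2+\alpha)}.
\end{equation}
The two exceptional events contribute at most $2/n$ to the expected regret. From now on, fix a second fold outside them.

\paragraph{Step 3: the first term of \eqref{eq:id}.}
Fix $s$ and suppress it where possible. Let $U_1=U_s(\widehat a+b)$ and $U_2=U_s(\widehat a+c-b)$, computed from the third fold, and put
\[
Z=\max\{|U_1-\widetilde a|,\ |U_2-\widetilde a-c|\}.
\]
The rule $\hD$ is the top-$M$ rule for $\htau$, where $M$ is the projection of $m_0$ onto $[U_1,U_2]$. With $\widetilde m=m_{\widetilde D}(s)$ we have $|M-\widetilde m|\le Z$.

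Let $G(m)=\int_{m^*}^m\{\lambda-q_s(u)\}\,du$. This is the least value of $\Delta_s$ among rules with rate $m$, and the top-$m$ rule for $\tau$ attains it. Let $D^\circ$ be that rule for $m=M$. Since $\hD$ maximizes $P_s(\htau D)$ at rate $M$,
\begin{align*}
\Delta_s(\hD)-G(M)=P_s\{\tau(D^\circ-\hD)\}&\le P_s(|e||D^\circ-\hD|)\\
&\le\cE(s)+\tfrac14\{\Delta_s(\hD)+G(M)\}.
\end{align*}
Thus $\Delta_s(\hD)\le2G(M)+2\cE(s)$.

Put $y=|\lambda-q_s(\widetilde m)|$. By (C3), $|\widetilde m-m^*|\ge(y/L)^{1/\kappa}$, and $|\lambda-q_s|\ge y/2$ within distance $\{y/(2L)\}^{1/\kappa}$ of $\widetilde m$. Hence $G(\widetilde m)\ge\iota y^{1+1/\kappa}$, and Young's inequality gives
\begin{equation}\label{eq:young}
yZ\le C\{\Delta_s(\widetilde D)+Z^{1+\kappa}\}.
\end{equation}
Condition (C3) also gives $G(M)\le G(\widetilde m)+yZ+LZ^{1+\kappa}$. We conclude that
\begin{equation}\label{eq:first}
\Delta_s(\hD)\le C\Theta(s),\qquad \Theta(s)=\Delta_s(\widetilde D)+\cE(s)+Z^{1+\kappa}.
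\end{equation}

\paragraph{Step 4: the second term of \eqref{eq:id}.}
We claim that
\begin{equation}\label{eq:second}
\lambda^+(U_2-M)+\lambda^-(M-U_1)\le\lambda^+(\widetilde a+c-\widetilde m)+\lambda^-(\widetilde m-\widetilde a)+C\Theta(s).
\end{equation}
Suppose that $\lambda>0$. The claim is clear if $M=U_2$, so let $M<U_2$. Then $m_0\le M$. Since $U_2-M\le\widetilde a+c-\widetilde m+2Z$, it suffices to show that $\lambda Z\le C\Theta(s)$. This is immediate if $Z\ge\eps/2$. Otherwise $M+Z<1$, and there are two cases.

If $q_s(M+Z)<\lambda/2$, then $\lambda\le2y+2L(2Z)^\kappa$ by (C3), and \eqref{eq:young} applies.

If $q_s(M+Z)\ge\lambda/2$, then $\{\tau\ge\lambda/2,\ \htau\le0\}$ has $P_s$-probability at least $M+Z-m_0\ge Z$. On this set $|e|\ge\tau\ge|g|$, so $\cE(s)\ge3\lambda Z/8$.

For $\lambda<0$ the argument is symmetric. There $M>U_1$ implies $m_0\ge M$, and one uses $q_s(M-Z)$ and the set $\{\tau\le\lambda/2,\ \htau>0\}$. This proves \eqref{eq:second}.

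\paragraph{Step 5: conclusion.}
Both tunings have $C_0h^\gamma\le b$. By Theorem \ref{thm:cal}(i) and (ii), averaging over the third fold gives
\[
E\{\lambda^+(\widehat a+c-U_2)+\lambda^-(U_1-\widehat a)\}\le2b,\qquad
EZ^{1+\kappa}\le C\{\bar b_n^{1+\kappa}+b+k^{-(1+\kappa)/2}\}.
\]
Apply \eqref{eq:id} to $(\hD,\widehat a)$ and to $(\widetilde D,\widetilde a)$. By \eqref{eq:first} and \eqref{eq:second},
\[
E\Reg(\hD)\le C\{\Reg(\widetilde D)+\cE+\bar b_n^{1+\kappa}+b+k^{-(1+\kappa)/2}\}.
\]
Now use \eqref{eq:tilde} and average over the first two folds. Under (A), the last three terms are $O(\psi_n(c))$, because $\bar b_n^{1+\kappa}=O(b_n)$ and $(nb_n^{K/\gamma})^{-(1+\kappa)/2}=b_n$. Under (B), they are $O(\bar b_n)$. \qed

\subsection*{D. Proof of Theorem \ref{thm:minimax}}

Write $d=p+K$ and $z=(x,s)$.

\paragraph{Step 1: the upper bounds.}
We first verify (C3), using the following isoperimetric inequality \cite{df}. If two subsets of a convex body of diameter $\mathsf d$ are at distance at least $t$, then the rest of the body has volume at least $t/\mathsf d$ times the smaller of their volumes.

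Let $u<v$ lie in $[\eps/2,1-\eps/2]$, with $y=q_s(u)-q_s(v)>0$. The sets $\{\tau(\cdot,s)\ge q_s(u)\}$ and $\{\tau(\cdot,s)\le q_s(v)\}$ each have volume at least $\eps/(2L)$. Their distance is at least $\iota y^{1/\kappa}$, and the rest of the cube has volume at most $L(v-u)$. Hence $y\le C(v-u)^\kappa$. The remaining pairs in (C3) have $|u-v|\ge\eps/2$ and are covered by $|q_s|\le1$.

Next we construct the score. Theorem 3.2 of \cite{at} concerns binary labels with a $\beta$-H\"older regression function and, in particular, a design density bounded above and below on a cube. It provides a local polynomial estimator whose error, at almost every point, exceeds $t$ with probability at most $C\exp(-\iota t^2/\delta_n^2)$ for all $t>0$.

Apply it to artificial labels with success probability $\{1+\pi(1-\pi)RA/\pi_A\}/2$, where $\pi_1=\pi$ and $\pi_{-1}=1-\pi$. Their regression function is $\{1+\pi(1-\pi)\tau\}/2$. Rescaling and truncating gives an estimate of $\tau$ with the same form of tail bound. Averaging over a cell preserves that bound, by Jensen's inequality for $t\mapsto\exp(\iota t^2/\delta_n^2)$ and because $\tau(x,\cdot)$ varies by $O(n^{-\kappa})=O(\delta_n)$ on a cell. The margin condition now yields
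\[
\cE_n\le C\delta_nE\exp(-\iota g^2/\delta_n^2)\le C\delta_n^{1+\alpha}.
\]
Since $\alpha\beta<d$, we also have $(\log n/n)^{1/(2+\alpha)}=O(\delta_n)$. Theorems \ref{thm:fair} and \ref{thm:risk} give the upper bounds.

For the lower bounds, let $R$ be Bernoulli with conditional mean $(1+A\tau)/2$, where $|\tau|\le1/2$. Put $\omega(y)=\sgn(y)|y|^\kappa$, and let $\iota_0$ be a small fixed constant.

\paragraph{Step 2: the term $\delta_n^{1+\alpha}$.}
We adapt the hypercube construction of \cite{at} so that the unconstrained optimum is fair. Let $(X,S)$ be uniform and let $h=n^{-1/(2\beta+d)}$. Choose a compact set $F\subset[1/8,1/4]^d$ whose $r$-neighborhood has volume of order $r^{\alpha\beta}$ for $r\le1$. A product of self-similar Cantor sets of dimension $1-\alpha\beta/d$ will do, or a cube if $\alpha=0$. The set $F$ contains $N_h\asymp h^{\alpha\beta-d}$ points $z_j$ that are $3h$-separated.

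The regularized distance \cite[Chapter VI]{stein} is a function $\varrho$, smooth off $F$, with
\[
\iota\dist(\cdot,F)\le\varrho\le\dist(\cdot,F),\qquad |\partial^j\varrho|\le C_j\dist(\cdot,F)^{1-|j|}.
\]
Let $\chi_0$ be smooth and nondecreasing, with $\chi_0=1$ on $[0,1]$ and $\chi_0(v)=v^\beta$ for $v\ge2$. Put $\Phi_0=h^\beta\chi_0(\varrho/h)$. Then $\Phi_0\ge h^\beta$, with equality within distance $h$ of $F$, and $\Phi_0\asymp\{h+\dist(\cdot,F)\}^\beta$. Also $|\partial^j\Phi_0|\le C_j\{h+\dist(\cdot,F)\}^{\beta-|j|}$, so $\Phi_0$ has bounded $\beta$-H\"older norm on bounded sets.

Choose a radial $\beta$-H\"older function $\varphi$ with values in $[0,1]$, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$, such that $|1-2\varphi(z)|\asymp\big||z|-3/4\big|^\kappa$ on the unit ball. For $\sigma\in\{0,1\}^{N_h}$ define
\[
\Phi_\sigma(z)=\Phi_0(z)-2h^\beta\sum_j\sigma_j\varphi\Big(\frac{z-z_j}h\Big),\qquad
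\tau_\sigma(z)=\iota_0\,\omega(1/2-x_1)\,\Phi_\sigma(z)\,\Phi_\sigma(z'),
\]
where $z'$ is obtained from $z$ by replacing $x_1$ with $1-x_1$. These functions have bounded H\"older norm and satisfy $\tau_\sigma(z')=-\tau_\sigma(z)$. Thus $q_s(1/2)=0$, the point $a^*=(1-c)/2\in\cI$ maximizes $W$, and $\lambda=0$.

We check the margin condition. At each point, at least two of the three nonconstant factors of $\tau_\sigma$ are bounded away from zero, so we may treat the factors separately. The factor $\omega$ has margin exponent $1/\kappa\ge\alpha$. For $t\ge h^\beta/2$, the set $\{|\Phi_\sigma|\le t\}$ lies within distance $Ct^{1/\beta}$ of $F$ and has volume at most $Ct^\alpha$. For smaller $t$, its volume is at most $CN_hh^d(t/h^\beta)^{1/\kappa}\le Ct^\alpha$. All these laws therefore belong to $\mathcal P_c$ when $L$ is large.

Since $\lambda=0$, every rule has $\Reg(D)=E(|\tau_\sigma||D-D^*|)$. On the ball of radius $h/2$ around $z_j$ we have $|\tau_\sigma|\asymp h^\beta$, with sign determined by $\sigma_j$. Changing $\sigma_j$ changes the law of the sample by Kullback--Leibler divergence at most $Cnh^{d+2\beta}=C$. So the two error probabilities of any test for $\sigma_j$ sum to at least $e^{-C}/2$. Averaging over $\sigma$ shows that every estimator has maximal regret at least $\iota N_hh^{d+\beta}\asymp\delta_n^{1+\alpha}$.

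\paragraph{Step 3: a law at which parity binds.}
Let $P^0$ have uniform $(X,S)$ and
\[
\tau(x,s)=\lambda(s)+\iota_0\,\omega(m(s)-x_1),
\]
where $\lambda$ and $m$ are smooth functions of $s_1$ chosen as follows. Both $\lambda$ and $m-1/2$ are odd about $s_1=1/2$, and $|m-1/2|\le c/2$. We take $\lambda=\iota_0$ on $[0,1/4]$, $0\le\lambda\le\iota_0$ on $[1/4,1/3]$, and $\lambda=0$ on $[1/3,2/3]$. We take $m=m_1:=(1+c)/2$ on $[0,1/3]$.

Here $q_s(u)=\lambda(s)+\iota_0\omega(m(s)-u)$. At $a^*=(1-c)/2$, the formula in (C2) returns this same $\lambda$, which has mean zero. By concavity $a^*$ maximizes $W$. The margin exponent is $1/\kappa\ge\alpha$, so $P^0\in\mathcal P_c$.

For a small $\theta>0$, now put $h=\theta^{1/\gamma}$. Cover at least half of $\{s_1\le1/4\}$ by disjoint cubes $Q$ of side $h$ contained in that set. Let $Q'$ be the reflection of $Q$ in $s_1=1/2$. Write $\langle\cdot\rangle_Q$ for the Lebesgue average over $[0,1]^p\times Q$. Let $\chi(x)=1/m_1$ for $x_1<m_1$, and $\chi(x)=-1/(1-m_1)$ otherwise. For an arbitrary estimator $\hD$ define
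\[
\Gamma=\langle\hD\rangle_Q-\langle\hD\rangle_{Q'},\qquad H=\langle\chi\hD\rangle_Q,\qquad
V=\langle|\hD-D^*|\rangle_Q+\langle|\hD-D^*|\rangle_{Q'}.
\]
At $D^*$ we have $\Gamma=c$ and $H=1$. Since $|\chi|\le4$,
\begin{equation}\label{eq:V}
|\Gamma-c|\le V,\qquad|H-1|\le4V.
\end{equation}
The form of $g$ gives $\Delta_s(\hD)\ge\iota(P_s|\hD-D^*|)^{1+\kappa}$. By Jensen's inequality, the first term of \eqref{eq:id} is therefore at least $\iota$ times the average of $V^{1+\kappa}$ over the cubes. For a rule with rates in $[a,a+c]$, the integrand of the second term is nonnegative. That term is then at least $\iota$ times the average of $c-\Gamma$.

For each $Q$ we define an alternative $P^\theta$, changing only the conditional density of $X$ to
\[
f_s(x)=1+\theta\varphi_Q(s)\chi(x).
\]
Here $\varphi_Q$ is a rescaled smooth bump with values in $[0,1]$, equal to $1$ on $Q$ and to $0$ outside the concentric cube of side $2h$. Since $\int\chi=0$ and $\theta=h^\gamma$, the law $P^\theta$ satisfies (C1). Under $P^\theta$, the average treatment rates on $Q$ and $Q'$ differ by $\Gamma+\theta H$.

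Let $\cL$ be the likelihood ratio of the sample, and put $k=nh^K$. Each of its $3n$ factors has mean one under $P^0$. Each differs from one by at most $4\theta$, and only on an event of probability $O(h^K)$. Hence, for every fixed real $j$,
\begin{equation}\label{eq:L}
E^0\cL^j\le\exp(C_jk\theta^2).
\end{equation}

\paragraph{Step 4: fairness on average.}
We use a change of measure of the kind that underlies bias--variance lower bounds \cite{dsh}. Let $r=E^0\Reg(\hD)$, and take $n^{-\gamma/K}\le\theta\le5b_n$. Then $k\ge1$ and $k\theta^2\le1$. Take expectations in \eqref{eq:id}, choosing a band that contains the rates of $E^0\hD$. By Step 3, some cube $Q$ satisfies
\[
E^0V^{1+\kappa}+(c-E^0\Gamma)\le Cr,
\]
where both terms on the left are nonnegative. Fairness under $P^\theta$ and $P^0$ gives $E^\theta(\Gamma+\theta H)\le c$ and $E^0\Gamma\ge-c$. Therefore
\begin{equation}\label{eq:up}
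E^\theta(\Gamma+\theta H)-E^0\Gamma\le\min(2c,Cr).
\end{equation}

Let $j=1+1/\kappa$. Rosenthal's inequality for sums of independent variables gives
\[
\|\log\cL\|_{2j}\le C(k\theta^2+\theta k^{1/2}+\theta k^{1/(2j)})\le C\theta\sqrt k .
\]
Since $|\cL-1|\le|\log\cL|\max(1,\cL)$, it follows from \eqref{eq:L} that $\|\cL-1\|_j\le C\theta\sqrt k$. The left side of \eqref{eq:up} equals
\[
\theta+E^0\{(\cL-1)(\Gamma-c)\}+\theta E^0\{\cL(H-1)\}.
\]
H\"older's inequality and \eqref{eq:V} now yield
\[
\theta\{1-C\sqrt k\,r^{1/(1+\kappa)}\}\le\min(2c,Cr).
\]
So either $r\ge\iota k^{-(1+\kappa)/2}$ or $\theta/2\le\min(2c,Cr)$.

With $\theta=b_n$, both alternatives give $r\ge\iota b_n$. This is of order $\psi_n(c)$ when $c\ge b_n$. When $c<b_n$, take $\theta=\max(5c,n^{-\gamma/K})$. The second alternative is then impossible, and the first gives $r\ge\iota\min\{1,(nc^{K/\gamma})^{-(1+\kappa)/2}\}$. Together with Step 2, this proves (i).

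\paragraph{Step 5: fairness with high probability.}
Let $\theta$ be a small constant multiple of $\bar b_n$, so that \eqref{eq:L} gives $E^0\cL^{-1}\le\sqrt n$. For each $Q$, fairness under $P^\theta$ and the Cauchy--Schwarz inequality give
\[
P^0(\Gamma+\theta H>c)\le\{P^\theta(\Gamma+\theta H>c)\,E^0\cL^{-1}\}^{1/2}\le n^{-1/4}.
\]
Let $\Omega$ be the event that $\UFM(\hD)\le c$ under $P^0$. On $\Omega$ we have $|\Gamma|\le c$ for all cubes. By Step 3, the regret on $\Omega$ is at least $\iota$ times the average of the nonnegative terms $V^{1+\kappa}+c-\Gamma$.

Fix $Q$. The event $\Omega\cap\{\Gamma+\theta H\le c\}$ has probability at least $1/2$. On this event either $V>1/8$, or $H\ge1/2$ and so $\theta/2\le c-\Gamma\le2c$. The term for $Q$ is therefore at least $\min(1/64,\theta/2)$, and it is at least $1/64$ if $c<\theta/4$. The complement of $\Omega$ contributes at least $-1/n$ to the expected regret. Thus $E^0\Reg(\hD)\ge\iota\bar b_n$ for every $c$, and $E^0\Reg(\hD)\ge\iota$ when $c<\theta/4$. Together with Step 2, this proves (ii). \qed

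\subsection*{E. Proof of Proposition \ref{prop:noise}}

Divide $[0,1]$ into $N$ pairs of intervals of equal length. Independently in each pair, set $\sigma=1$ on one interval chosen at random and $\sigma=0$ on the other. With uniform $(X,S)$ and Bernoulli rewards as above, let
\[
\tau(x,s)=\tfrac14\varsigma(s)\{\delta+\sigma(x_1)\},\qquad \varsigma(s)=\sgn(1/2-s_1)e^{-1/|s_1-1/2|}.
\]
The unconstrained optimum is $D^B=\mathbf 1(s_1<1/2)$, and $|\tau|\le e^{-1/\Delta}$. Geometric noise therefore holds for every $q$, with constants that do not depend on $N$, $\sigma$ or $\delta$. The rule equal to $\sigma(x_1)$ for $s_1<1/2$ and to $1-\sigma(x_1)$ otherwise treats half of every group. Its excess risk is at most $\delta$.

For each $\sigma$, pair every $s$ with its reflection in $s_1=1/2$. Fairness on average gives
\[
E(|\varsigma||\hD-D^B|)\ge\tfrac14E\varsigma(S)^+ .
\]
With probability at least $1-3n/N$, no training subject falls in the pair of intervals that contains the new individual's $X_1$. On that event $\sigma(X_1)$ is a fair coin, independent of the data and of $(X,S)$. Averaging over $\sigma$, we obtain
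\[
E\{\cR(\hD)-\cR^*\}\ge\tfrac14E\{|\varsigma|\sigma(X_1)|\hD-D^B|\}\ge\tfrac18\Big\{\tfrac14E\varsigma(S)^+-\frac{3n}N\Big\}.
\]
For large $N$ the right side exceeds $E\varsigma(S)^+/64$, so some $\sigma$ has the required properties. \qed

\end{document}
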